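# Critical horizons and power-law tails in stochastic predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study receding horizon control with quadratic costs and a Euclidean bound on the actions, for linear plants that have one double integrator per input and are otherwise asymptotically stable. The noise is centered, with finite moments and a positive regular density; nondegenerate Gaussian noise qualifies. For single-input plants, at every horizon $N$ for which an explicit gain is positive (in particular for all large $N$), we give a closed formula for a number $\alpha_N$ that decides stability. The closed loop is transient if $\alpha_N<-1$ and null recurrent if $-1\le\alpha_N\le0$. Otherwise it is positive recurrent, with a stationary tail of exact order $r^{-\alpha_N}$. The long-run average cost is finite exactly when $\alpha_N>2$. For several inputs, under a symmetry condition, we obtain two-sided bounds on the index that coincide for isotropic plants. Finally, for a single input, optimization over all feedback policies, and a final weight no larger than the stage weight, the average cost converges to the optimal one faster than every power of $1/N$.

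## 1. Introduction

Predictive controllers are valued because they respect hard bounds on the control actions, and the most common version minimizes a quadratic cost over a fixed horizon. Under unbounded noise the state eventually leaves every bounded set, so regional guarantees do not describe the long run. One then wants to know how long the horizon must be, in what sense the loop is stable, and how far its cost is from the best possible.

Chatterjee and Lygeros [1] approached these questions through drift conditions for Markov processes. They showed that a drift inequality for the final cost passes to the optimal value function and bounds the long-run average cost. For orthogonal system matrices, Gaussian noise and enough control authority, they obtained exponentially thin tails. They listed plants with nontrivial Jordan blocks on the unit circle as an open case. That case contains the double integrator, the basic model of a body moved by a bounded force.

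Global guarantees for predictive control with hard input bounds and unbounded noise have largely avoided these plants. They require a Schur stable system matrix [8], a Lyapunov stable one together with an adjoined drift constraint [7, 14], or a nonexpansive one together with exponential costs [11]. The underlying stabilization results are in [4, 15]. Purpose-built saturated feedbacks with bounded variance are studied in [18, 19], the latter for the double integrator. These works give sufficient conditions. Near-optimality of the average cost is known under ergodicity hypotheses [6], for a Lyapunov final cost [2], and under turnpike or dissipativity hypotheses [16, 17].

This article treats the unmodified quadratic controller on plants with one double integrator per input and arbitrary stable modes. For a single input we obtain necessary and sufficient conditions for recurrence, positive recurrence and boundedness of each moment, at every horizon where a certain gain does not vanish. To our knowledge no such characterization was available. The stationary law, when it exists, has a power-law tail even under Gaussian noise, with index
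$$\alpha_N=\frac{2U^2}{\sigma^2}\,N+O(1).$$
Here $U$ bounds the action and $\sigma^2$ is the noise variance referred to the input. The index is the same whether the controller plans over all feedback policies or ignores the noise. For several inputs we obtain upper and lower indices under a symmetry condition.

Despite these heavy tails, the single-input controller that plans over all feedback policies is asymptotically optimal at a superpolynomial rate. We prove this for every final weight between zero and the stage weight, with no ergodicity or turnpike hypothesis.

The mechanism is an energy balance. Far from the origin the controller acts as a relay and the state oscillates. A fixed horizon removes energy at a bounded rate, and the noise supplies it at a bounded rate, so the energy is a critical process in the sense of Lamperti [10, 12].

Several of the tools are classical. The energy function is a standard one for saturated double integrators [20], and averaging of the energy goes back to Khasminskii [9]. Hairer [5] found a similar critical balance in a pair of anharmonic oscillators. Our performance proof uses the comparison of successive value functions from [21] and a polynomial drift argument in the manner of [3]. The main new steps are an estimate of the energy gained at sampled switching instants, which contributes at leading order, and a drift inequality that is uniform in the horizon.

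The control problem is described in §2. Stability is treated in §3 and performance in §4, with examples in both. The proofs are in Appendices A and B.

## 2. System description

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0\text{ given},\quad t\in\mathbb N_0,\tag{1}$$
where $x_t\in\mathbb R^d$ and $u_t\in\mathbb U:=\{u\in\mathbb R^m:|u|\le U\}$. Here $|\cdot|$ is the Euclidean norm and $U>0$ is arbitrary.

**Assumption.**

- **(A1)** The pair $(A,B)$ is stabilizable. The eigenvalue $1$ of $A$ has exactly $m$ Jordan blocks, each of size two. All other eigenvalues lie in the open unit disc.
- **(A2)** The $w_t$ are i.i.d., with mean zero, covariance $\Sigma$ and finite moments of all orders. They have a positive $C^1$ density $\varphi$ with $\int|\nabla\varphi|^2/\varphi<\infty$. ♢

Fix a horizon $N\in\mathbb N$ and symmetric weights $Q\succ0$, $R\succeq0$, $Q_F\succeq0$. Put $c(x,u):=x^\top Qx+u^\top Ru$. At the state $x$ the controller solves
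$$\text{minimize}\quad \mathsf E_x\Big[\sum_{t=0}^{N-1}c(x_t,u_t)+x_N^\top Q_Fx_N\Big]\quad\text{subject to (1)},\ \ u_0\in\mathbb U,\ \ (u_1,\dots,u_{N-1})\in\mathcal P.\tag{2}$$
Here $\mathcal P$ is a given class of sequences in which $u_t$ is a measurable $\mathbb U$-valued function of $w_0,\dots,w_{t-1}$. Three choices are standard:

- all such sequences, which we call *full feedback*; then (2) is the usual dynamic programming problem;
- constant sequences, which give certainty-equivalent control;
- saturated disturbance-feedback parametrizations.

**Assumption.**

- **(A3)** For every $x$ the problem (2) has a minimizer, whose first action $\pi_N(x)$ is selected measurably in $x$. ♢

This is automatic for the first two choices. The receding horizon policy is $u_t=\pi_N(x_t)$, and it makes $(x_t)$ a Markov process. Assumptions (A1)–(A3) are in force throughout.

Let $\Pi$ be the spectral projection of $A$ at $1$, and put $A_1:=(A-I)\Pi$. Then $A^t\Pi=\Pi+tA_1$. By stabilizability there is a unique $m\times d$ matrix $\Gamma$ with $\Gamma A=\Gamma$ and $\Gamma B=I$, and it satisfies $A_1=A_1B\Gamma$. Since
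$$\Gamma x_{t+1}=\Gamma x_t+u_t+\Gamma w_t,$$
the matrix $\Sigma_0:=\Gamma\Sigma\Gamma^\top\succ0$ is the noise covariance referred to the input. Define
$$P_N:=\sum_{t=0}^{N-2}(A^t)^\top QA^t+(A^{N-1})^\top Q_FA^{N-1},\qquad M_N:=B^\top P_NA_1B,\qquad D_N:=B^\top P_N\Pi B.$$
Because $A^tB=tA_1B+O(1)$, we have
$$M_N=\tfrac12N^2Q_0+O(N),\qquad D_N=\tfrac13N^3Q_0+O(N^2),\qquad Q_0:=(A_1B)^\top Q\,A_1B\succ0.\tag{3}$$

## 3. Stability under receding horizon control with quadratic costs

### 3.1. Facts from the theory of Markov processes

The closed loop has the transition density $\varphi(x'-Ax-B\pi_N(x))$. It is positive, and bounded below when $x$ and $x'$ range over a compact set. The process is therefore Lebesgue irreducible and aperiodic, compact sets are small, and recurrence implies Harris recurrence. We use the following consequences of [13, Chapters 8–10, 13, 14 and 18]. Write $\tau_{\mathcal C}:=\min\{t\ge1:x_t\in\mathcal C\}$.

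**Proposition 1.**

(a) *Either the process is Harris recurrent, so that it almost surely reaches each set of positive Lebesgue measure from every state, or it is transient and $|x_t|\to\infty$ almost surely. It is Harris recurrent if some compact set is almost surely reached from every state.*

(b) *If an invariant probability $\nu$ exists, the process is Harris recurrent, $\nu$ is equivalent to Lebesgue measure, and the law of $x_t$ tends to $\nu$ in total variation. For every $\mathcal C$ of positive measure,*
$$\nu(\cdot)=\int_{\mathcal C}\nu(dx)\,\mathsf E_x\sum_{t<\tau_{\mathcal C}}\mathbf 1\{x_t\in\cdot\}.$$
*If none exists, then $|x_t|\to\infty$ in probability.*

(c) *Let $f\ge1$ be continuous and $\mathcal C$ compact. Suppose that $\mathsf E_x\sum_{t<\tau_{\mathcal C}}f(x_t)$ is finite everywhere and bounded on $\mathcal C$. Then $\nu$ exists, and $\mathsf E_xf(x_t)\to\nu(f)<\infty$ for every $x$.*

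### 3.2. The stability index

Suppose that $M_N$ is symmetric and positive definite, so that $M_N\Sigma_0$ has positive eigenvalues. Let $\alpha_N^-$ and $\alpha_N^+$ be the smallest and largest values of
$$\frac3\lambda\Big(U^2\mu-\tfrac12\operatorname{tr}(M_N\Sigma_0)\Big),\qquad \mu\in\operatorname{spec}\tfrac12(D_N+D_N^\top),\quad\lambda\in\operatorname{spec}(M_N\Sigma_0).\tag{4}$$
Our first main result is the following.

**Theorem 2.** *Suppose that $M_N$ is symmetric and positive definite. Under the receding horizon policy, the following hold for every initial state.*

(i) *If $\alpha_N^+<-1$, then $|x_t|\to\infty$ almost surely.*

(ii) *If $\alpha_N^-\ge-1$, the process is Harris recurrent.*

(iii) *If $\alpha_N^+\le0$, there is no invariant probability.*

(iv) *If $\alpha_N^->0$, there is a unique invariant probability $\nu_N$, and there are $c_1,c_2>0$ such that*
$$c_1r^{-\alpha_N^+}\le\nu_N(|x|>r)\le c_2r^{-\alpha_N^-}\qquad\text{for all }r\ge1.$$

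(v) *For $p>0$, the sequence $\mathsf E_x|x_t|^p$ is bounded if $p<\alpha_N^-$ and tends to infinity if $p\ge\alpha_N^+$.*

For a single input the two indices agree, so the borderline cases are decided as well.

**Corollary 3.** *Let $m=1$ and $\sigma^2:=\Sigma_0$. If $M_N<0$, the closed loop is transient. If $M_N>0$, which holds for all large $N$, put*
$$\alpha_N:=\frac{3U^2}{\sigma^2}\,\frac{D_N}{M_N}-\frac32=\frac{2U^2}{\sigma^2}N+O(1).\tag{5}$$
*Then the closed loop is*

- *transient if and only if $\alpha_N<-1$;*
- *null recurrent if and only if $-1\le\alpha_N\le0$;*
- *positive recurrent if and only if $\alpha_N>0$, and then $\nu_N(|x|>r)\asymp r^{-\alpha_N}$;*
- *bounded in $p$-th moment, $p>0$, if and only if $p<\alpha_N$.*

**Example 4** (A point mass). With blocks of size $m\times m$, let
$$A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}I/2\\I\end{pmatrix},\qquad Q=Q_F=\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix}.$$
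Then $\Sigma_0$ is the covariance of the velocity noise, and
$$M_N=\tfrac12N^2Q_1,\qquad D_N=\big(\tfrac13N^3-\tfrac1{12}N\big)Q_1+NQ_2.$$
Theorem 2 thus applies at every horizon. In the isotropic case $Q_1=I$, $Q_2=\theta I$, $\Sigma_0=\sigma^2I$, it is exact in every dimension:
$$\alpha_N^-=\alpha_N^+=\frac{U^2}{\sigma^2}\Big(2N+\frac{12\theta-1}{2N}\Big)-\frac{3m}2.\tag{6}$$
For $m=\theta=1$ and $\sigma=10U$ this gives:

| Horizon | Closed loop |
|---|---|
| $N\le24$ | transient |
| $25\le N\le74$ | null recurrent |
| $75\le N\le174$ | positive recurrent, infinite second moment |
| $N\ge175$ | mean-square bounded |

Lengthening the horizon can also destroy stability. For $m=\theta=1$ and $\sigma^2=2U^2$, the loop is mean-square bounded at every horizon except $N=2$. △

**Remark 5.**

a) The indices depend neither on $R$ nor on $\mathcal P$, and they depend on the noise only through $\Sigma_0$. By (3), both grow linearly in $N$.

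b) Since $\alpha_N^+$ is finite, some moment diverges at every horizon covered by Theorem 2, however large $U$ is. This contrasts with the exponential tails obtained in [1] for orthogonal $A$.

c) No choice of $Q_F$ satisfies the drift hypothesis on the final cost in [1]. Along $\ker(A-I)$ the stage cost is quadratic in $|x|$, whereas a bounded action lowers the final cost by only $O(|x|)$.

d) The theorem does not cover singular or nonsymmetric $M_N$, other eigenvalues on the unit circle, or box constraints on several inputs. ◁

## 4. Performance under receding horizon control with quadratic costs

As in [1], performance is measured by the long-run expected average cost
$$\limsup_{n\to\infty}\frac1{n+1}\,\mathsf E_x\sum_{t=0}^nc(x_t,u_t).\tag{7}$$
Let $J_N(x)$ be its value under the receding horizon policy. Let $J^\star(x)$ be its infimum over all causal $\mathbb U$-valued policies. Our second main result compares the two.

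**Theorem 6.**

(i) *Suppose that $M_N$ is symmetric and positive definite. If $\alpha_N^+\le2$, then $J_N(x)=\infty$ for all $x$. If $\alpha_N^->2$, then for all $x$*
$$J_N(x)=\int c(x',\pi_N(x'))\,\nu_N(dx')<\infty.$$

(ii) *Suppose that $m=1$, that (2) is solved with full feedback, and that $Q_F\preceq Q$. Then $J^\star$ is finite and independent of $x$. For every $k\in\mathbb N$ there are $C_k$ and $N_k$ such that*
$$0\le J_N-J^\star\le C_kN^{-k}\qquad\text{for all }N\ge N_k.$$

**Remark 7.**

a) Part (ii) allows $Q_F=0$ and every $U>0$, however small in relation to the noise.

b) In [1] a bound on (7) is proposed as a way to decide whether receding horizon control can replace a direct solution of the average-cost problem. In the setting of (ii), and for $M_N>0$, the loss from this replacement is infinite exactly when $\alpha_N\le2$, and it vanishes rapidly as $N\to\infty$. ◁

**Example 8** (Example 4 continued). Take $m=\theta=1$, $\sigma=10U$, full feedback and any $R\ge0$. Then $J_N=\infty$ for $N\le174$, $J_N<\infty$ for $N\ge175$, and $J_N\to J^\star<\infty$. △

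## Appendix A

This appendix proves the results of §3. Positive constants $c,C$ may change from line to line. Put $n(a):=a/|a|$ and $n(0):=0$. Then
$$|n(a)-n(b)|\le2\min\{1,|a-b|/|a|\}.\tag{8}$$

**Lemma 9.** *Let $K_N:=B^\top P_NA$. There is a function $r_N$ with $\sup|r_N|\le CN^4$, where $C$ is independent of $N$, such that*
$$\pi_N(x)=-U\,n\big(K_Nx+r_N(x)\big)\quad\text{whenever }K_Nx+r_N(x)\ne0.$$

*Proof.* Freeze the optimal $u_1,\dots,u_{N-1}$ as functions of the noise. Put $Q_{(t)}:=Q$ for $t<N$ and $Q_{(N)}:=Q_F$. Half the gradient of (2) with respect to $u_0$ is
$$K_Nx+Ru_0+\sum_{t=1}^N(A^{t-1}B)^\top Q_{(t)}\sum_{j<t}A^{t-1-j}B\,\mathsf Eu_j.$$
The terms after $K_Nx$ total $O(N^4)$, since $\|A^t\|=O(1+t)$. At a minimizer over the ball, a nonzero gradient points along the inward normal. ∎

For the rest of this appendix $N$ is fixed and dropped from the notation. Define
$$s:=K\Pi x,\qquad v:=M\Gamma x,\qquad y:=s-v/2,\qquad z:=(I-\Pi)x,\qquad\omega_t:=\Gamma w_t.$$
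From $KA_1=M\Gamma$ and $K\Pi B=D+M$ we get
$$s_{t+1}=s_t+v_t+(D+M)u_t+K\Pi w_t,\qquad v_{t+1}=v_t+M(u_t+\omega_t).\tag{9}$$
When $M$ is invertible, $(s,v,z)$ are linear coordinates. Indeed, $v=0$ and $z=0$ force $x=A_1Ba$ for some $a$, and then $s=Ma$. By Lemma 9 and (8),
$$a_t:=u_t+Un(s_t)\quad\text{satisfies}\quad|a_t|\le C\min\{1,(1+|z_t|)/|s_t|\}.\tag{10}$$

Now let $M$ be symmetric and positive definite. Define the *energy*
$$H(x):=1+U|y|+\tfrac12v^\top M^{-1}v,\qquad H_t:=H(x_t).$$
It satisfies $|x|\le C(H(x)+|z|)$.

Choose a norm $|\cdot|_*$ on the range of $I-\Pi$ in which $A$ is a strict contraction. The actions are bounded, so every moment of $z_t$ is bounded in $t$. Moreover $|z_t|_*$ contracts geometrically in mean outside a slab $S:=\{|z|_*\le C_0\}$. Hence the entrance time into $S$ has a geometric tail, with a prefactor linear in $|z_0|$.

For $x_0=x\in S$ put
$$h:=H(x),\qquad\rho:=\sqrt h,\qquad T:=\lceil\rho^{3/2}\rceil,\qquad\tau:=\min\{t\ge T:x_t\in S\}.$$
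Call the path on $[0,\tau]$ a *block*. It is *regular* if $|H_t-h|\le h/2$ for all $t\le\tau$. Let $\delta:=1/20$.

**Proposition 10.** *For $x\in S$ there are $\alpha(x)\in[\alpha^-,\alpha^+]$ and $\lambda(x)$ in the convex hull of $\operatorname{spec}(M\Sigma_0)$ with the following property. If $g>0$ is $C^2$ on $[1,\infty)$ and $h|g'|+h^2|g''|\le\kappa g$, then, as $h\to\infty$,*
$$\mathsf E_x\int_h^{H_\tau}g=\frac{\lambda(x)}3\,Tg(h)\Big(\frac{hg'(h)}{g(h)}-\alpha(x)+O(h^{-\delta})\Big).\tag{11}$$
*The error is uniform in $x$ and depends on $g$ only through $\kappa$. The formula remains true if $H_\tau$ is replaced by $1$ on irregular blocks. Furthermore:*

(a) *$\mathsf E_x[\tau\max_{t\le\tau}H_t^j]\le C_jTh^j$ for all $j\ge0$ and $x\in S$.*

(b) *With probability tending to one as $h\to\infty$, the block is regular and $U|y_t|\ge h/4$ for at least $T/6$ times $t<T$.*

*Proof.* Call an event *overwhelming* if its complement has probability $O(\rho^{-j})$ for every $j$. Write $Y\prec Z$, or $Y=O_\prec(Z)$, if $\{|Y|\le\rho^\varepsilon Z\}$ is overwhelming for every $\varepsilon>0$. These statements are uniform in $x\in S$ and in time indices up to $2T$. By a union bound they hold simultaneously for all such indices.

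All variables below have $L^j$ norms bounded polynomially in $\rho$. Exceptional events therefore contribute $O(\rho^{-j})$ to expectations, for every $j$. By Burkholder's inequality, a sum of $i$ martingale differences that are $O_\prec(\rho^b)$ is $O_\prec(\rho^b\sqrt i)$. We have $w_t\prec1$, $z_t\prec1$ and $\tau-T\prec1$.

*Step 1: the energy increment.* Put $\xi_t:=(K\Pi-M\Gamma/2)w_t$ and $\zeta_t:=(D+M/2)u_t+\xi_t$. Then $y_{t+1}=s_t+v_t/2+\zeta_t$. Define
$$e(s,v):=|s+\tfrac v2|-|s-\tfrac v2|-n(s)\cdot v=\int_{-1/2}^{1/2}\big(n(s+\theta v)-n(s)\big)\cdot v\,d\theta.$$
Always $|e|\le2|v|$. For $|s|\ge|v|$ the linear Taylor term of the integrand integrates to zero. Hence
$$|e(s,v)|\le C|v|^3/(|v|+|s|)^2.\tag{12}$$
Expanding $H_{t+1}$ and substituting $Un(s_t)=a_t-u_t$ gives the identity
$$H_{t+1}-H_t=v_t\cdot\omega_t+\tfrac12\operatorname{tr}(M\Sigma_0)-u_t^\top Du_t+\chi_t+Ue(s_t,v_t)+\eta_t,\tag{13}$$
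where
$$\chi_t:=u_t\cdot(M\omega_t-\xi_t)+\tfrac12\big(\omega_t^\top M\omega_t-\operatorname{tr}(M\Sigma_0)\big),$$
$$\eta_t:=a_t\cdot(v_t+\zeta_t)+U\int_0^1\big(n(s_t+\tfrac{v_t}2+\theta\zeta_t)-n(s_t)\big)\cdot\zeta_t\,d\theta.$$
The $\chi_t$ are martingale differences, and $\chi_t\prec1$.

*Step 2: the energy stays near $h$.* Let $t^*$ be the first time that $H_t\notin[h/2,2h]$. For $t<t^*$ we have $|v_t|\le C\rho$, so (8), (10) and (12) give
$$\eta_t\prec\rho\min\{1,1/|s_t|\},\qquad|e(s_t,v_t)|+|\eta_t|\prec\rho^2/(\rho+|s_t|).\tag{14}$$

Work on the overwhelming event that all sums of at most $\rho$ consecutive $w_t$, $t\le2T$, have norm at most $\rho^{3/4}$. We claim that for every interval $I\subset[0,2T]$ of length at most $\rho$, and every $r\ge0$,
$$\#\{t\in I:t<t^*,\ |s_t|\le r\}\le C(1+r/\rho).$$
Fix a small constant $c_0>0$. The claim is trivial for $r\ge c_0\rho^2$, so let $r<c_0\rho^2$. If $t<t^*$ and $|s_t|\le r$, then $H_t\ge h/2$ forces $|v_t|\ge c\rho$, with $c$ independent of small $c_0$. By (9), the next $c_0\rho$ increments of $s$ equal $v_t+O(c_0\rho+\rho^{3/4})$. Thus $|s_{t'}-s_t|\ge c\rho(t'-t)/2$ during that period. Splitting $I$ into boundedly many pieces of length at most $c_0\rho$ proves the claim.

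By the claim, the $j$-th smallest value of $\rho+|s_t|$ on $I$ is at least $cj\rho$. Therefore
$$\sum_{t\in I,\ t<t^*}\frac1{\rho+|s_t|}\prec\frac1\rho.\tag{15}$$
Sum (13) and use (14) and (15). For $t\le\min\{t^*,2T\}$ we obtain
$$H_t-h=\sum_{j<t}v_j\cdot\omega_j+O_\prec(T)\prec\rho^{7/4}.\tag{16}$$
So $\{t^*>2T\}$ is overwhelming, and we may omit $t^*$ from (14)–(16). Regularity of the block is overwhelming as well, and $H_\tau-H_T\prec\rho$. This gives (a) for large $h$. For bounded $h$, (a) follows from the geometric tail of $\tau$.

*Step 3: kinetic and potential energy.* By (10), $y_t\cdot u_t=-U|y_t|+O_\prec(\rho)$. The increment of $y_t^\top M^{-1}v_t$ is therefore
$$v_t^\top M^{-1}v_t-U|y_t|+y_t\cdot\omega_t+O_\prec(\rho).$$
Since $y_t^\top M^{-1}v_t\prec\rho^3$, summation gives $\sum_{t<T}(v_t^\top M^{-1}v_t-U|y_t|)\prec\rho^3$. Together with (16), this shows that
$$\sum_{t<T}v_t^\top M^{-1}v_t\quad\text{and}\quad\sum_{t<T}U|y_t|\quad\text{both equal}\quad\tfrac23hT\big(1+O_\prec(\rho^{-1/4})\big).\tag{17}$$
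Assertion (b) follows, because $U|y_t|\le3h/2$ on a regular block.

*Step 4: the switching terms have small mean.* We show that for every $\varepsilon>0$,
$$\mathsf E_x\sum_{t<T}\big(Ue(s_t,v_t)+\eta_t\big)=O(T\rho^{-1/8+\varepsilon}).\tag{18}$$
Let $k:=\lceil\rho^{3/4}\rceil$ and $\beta:=k^{3/2}\asymp\rho^{9/8}$. The times $t<k$ contribute $O_\prec(\rho)$, by (14) and (15). Fix $t\in[k,T)$, and let $\mathcal F$ be the history up to time $t-k$.

Start (9) at time $t-k$ from $(s_{t-k},v_{t-k})$, without noise and with the actions $\bar u_j=-Un(\bar s_j)$. The resulting path $\bar s_j$, $t-k\le j\le t$, is $\mathcal F$-measurable. With $L_i:=K\Pi+iM\Gamma$,
$$s_j-\bar s_j=G_j+\sum_{i=t-k}^{j-1}\big(D+(j-i)M\big)(u_i-\bar u_i),\qquad G_j:=\sum_{i=t-k}^{j-1}L_{j-1-i}w_i\prec\beta.$$
Put $\Delta:=\rho+\max_j|s_j-\bar s_j|$. By (8) and (10), $u_i-\bar u_i\prec\Delta/(\rho+|s_i|)$. By (15), the sum involving the actions is then $O_\prec(\rho^{-1/4}\Delta)$. Absorbing this term gives $\Delta\prec\beta$. Consequently, with $\tilde s:=\bar s_t+G_t$ and $\tilde v:=v_{t-k}$,
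$$|s_t-\tilde s|+|v_t-\tilde v|\prec\rho^{7/8}.\tag{19}$$

The vector $G_t$ is independent of $\mathcal F$, and its density $\psi$ satisfies
$$\|\nabla\psi\|_{L^1}\le C/\beta,\qquad\|\nabla^2\psi\|_{L^1}\le C/\beta^2.\tag{20}$$
To see this, split $G_t=\sum_{i<k}L_iw_{t-1-i}$ into its even and odd terms. For either half, $\Lambda:=\sum L_iL_i^\top\succeq ck^3I$, because $M\Gamma$ has rank $m$. Translating that half by a vector $a$ is achieved by translating its noise vectors by $L_i^\top\Lambda^{-1}a$. The squared lengths of these translations sum to at most $C|a|^2/\beta^2$. The scores $\nabla\varphi/\varphi$ of the noise vectors are independent, centered and square integrable. So the derivative of their joint density along this translation has $L^1$ norm at most $C|a|/\beta$. The density of each half therefore satisfies the first bound in (20), and their convolution satisfies both.

Now take conditional expectations in the integral formula for $e$. By (20), the function $a\mapsto\int n(a+a')\cdot\tilde v\,\psi(a')\,da'$ has second derivatives at most $C|\tilde v|/\beta^2$. Its linear Taylor term integrates to zero in $\theta$. Hence $|\mathsf E[e(\tilde s,\tilde v)\mid\mathcal F]|\le C|\tilde v|^3/\beta^2$. When $|\bar s_t|\ge\beta\rho^\varepsilon$, we instead use (12) and $G_t\prec\beta$. Together these give
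$$\mathsf E[e(\tilde s,\tilde v)\mid\mathcal F]\prec\frac{\rho^3}{(\beta+|\bar s_t|)^2}\le\frac{\rho^{15/8}}{\beta+|\bar s_t|}.\tag{21}$$

It remains to account for the approximation (19). If $|v|,|v'|\le b$ and $|s-s'|+|v-v'|\le b'\le b$, then
$$|e(s,v)-e(s',v')|\le Cb\min\{1,b'/|s'|\}.$$
For $|s'|\le4b$ this follows from (8) and the first formula for $e$. For $|s'|>4b$, the gradient of $e$ is $O(b/|s'|)$ on the segment joining the two points. With (14) and (19), we obtain
$$|e(s_t,v_t)-e(\tilde s,\tilde v)|+|\eta_t|\prec\rho\min\{1,\rho^{7/8}/|\tilde s|\}.$$
By (20), the first coordinate of $G_t$ has a density bounded by $C/\beta$. The conditional mean of the right side is thus at most $C\rho^{15/8}\beta^{-1}\log\rho$. Treating $|\bar s_t|\ge\beta\rho^\varepsilon$ as before, we see that it too is $O_\prec(\rho^{15/8}/(\beta+|\bar s_t|))$.

Finally, $\rho+|s_t|\prec\beta+|\bar s_t|$. Therefore
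$$\big|\mathsf E_x[Ue(s_t,v_t)+\eta_t]\big|\le C\rho^{15/8+\varepsilon}\,\mathsf E_x\frac1{\rho+|s_t|}+O(\rho^{-1}).$$
Summing over $t$ by (15) proves (18).

*Step 5: conclusion.* For large $h$, with sums over $t<T$, define
$$\mu(x):=\frac{\mathsf E_x\sum u_t^\top Du_t}{\mathsf E_x\sum|u_t|^2},\qquad\lambda(x):=\frac{\mathsf E_x\sum v_t^\top\Sigma_0v_t}{\mathsf E_x\sum v_t^\top M^{-1}v_t}.$$
They lie in the convex hulls of the two spectra in (4). The corresponding value $\alpha(x)$ of (4) thus lies in $[\alpha^-,\alpha^+]$.

By (10) and (15), $\sum|u_t|^2=U^2T+O_\prec(T/\rho)$. So (13) and (18) give
$$\mathsf E_x[H_\tau-h]=T\big(-\tfrac13\lambda(x)\alpha(x)+O(h^{-\delta})\big).$$
From (16) and (17),
$$\mathsf E_x(H_\tau-h)^2=\tfrac23\lambda(x)hT\big(1+O(h^{-\delta})\big),\qquad\mathsf E_x|H_\tau-h|^3=O(h^{2-\delta}T).$$
On regular blocks apply Taylor's formula, whose remainder is $O(g(h)h^{-2}|H_\tau-h|^3)$. Irregular blocks are negligible in both versions of (11), because $g(h')\le g(h)(h+h')^\kappa$ for $h'\ge1$. ∎

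*Proof of Theorem 2.* Once the process has entered $S$, cut its path into consecutive blocks. Let $h_k$ and $T_k$ be the values of $h$ and $T$ for block $k$. Let $Z_k:=h_k$ if all earlier blocks are regular, and $Z_k:=1$ otherwise.

Put $\gamma(h):=1+h^{-\delta/2}$. Then $h\gamma'/\gamma\le-\frac\delta4h^{-\delta/2}$, which dominates the error in (11). In each part below $\bar h>2$ is a sufficiently large constant. The set $\mathcal C:=S\cap\{H\le\bar h\}$ is compact.

*(i)* Take $g(h)=h^b$ with $\alpha^+<b<-1$, and $F(h):=\int_h^\infty g$. By (11), $F(Z_k)$ is a nonnegative supermartingale until $Z_k\le\bar h$. From $h_0>\bar h$, that event has probability at most $F(h_0)/F(\bar h)<1$. On its complement the process never enters $\{H<\bar h/2\}$. Proposition 1(a) gives transience.

*(ii)* Take $g(h)=\gamma(h)/h$ and $F(h):=\int_1^hg$, so that $F(h)\to\infty$. By (11), $F(h_k)$ is a nonnegative supermartingale until $h_k\le\bar h$, with drift bounded away from zero on bounded sets. If $\mathcal C$ were never reached, convergence of the supermartingale would keep $h_k$ bounded, and the accumulated drift would be infinite. This has probability zero, so Proposition 1(a) gives Harris recurrence.

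*Upper bounds in (iv) and (v).* Let $a:=\alpha^->0$. For $r\ge1$ put
$$g_r(h):=\gamma(h)\Big(\frac h{h+r}\Big)^a,\qquad F_r(h):=\int_1^hg_r\le2r^{-a}h^{a+1}.$$
The constant $\kappa$ can be chosen independently of $r$. So (11) gives, with $c$ and $\bar h$ independent of $r$,
$$\mathsf E_xF_r(H_\tau)-F_r(h)\le-cT\Big(\frac h{h+r}\Big)^{a+1}\qquad\text{for }h>\bar h.$$
By Proposition 10(a) and Markov's inequality, the expected number of times in a block at which $H_t\ge r$ is at most $CT(h/(h+r))^{a+1}$. Treat the first block by Proposition 10(a), and sum the drift over the later blocks until one starts in $\mathcal C$. This yields
$$\mathsf E_x\sum_{t<\tau_{\mathcal C}}\mathbf 1\{H_t\ge r\}\le Cr^{-a}H(x)^{a+1},\qquad x\in S,\ r\ge1.\tag{22}$$

Integration in $r$ verifies the hypothesis of Proposition 1(c) for $f=H^p$, $0\le p<a$, at states in $S$. It extends to all states because the entrance time into $S$ has a geometric tail and the moments of $H_t$ grow polynomially. Hence $\nu$ exists and $\mathsf E_xH_t^p$ is bounded.

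By (22) and Proposition 1(b), $\nu(H\ge r)\le Cr^{-a}$. All moments of $z_t$ are bounded, and $|x|\le C(H+|z|)$. Both upper bounds follow.

*(iii) and the lower bound in (iv).* Suppose that an invariant probability $\nu$ exists, and put $a:=\max\{\alpha^+,0\}$. Take $g(h)=h^a/\gamma(h)$ and $F(h):=\int_1^hg\le h^{a+1}$. By (11), $F(Z_k)$ is a submartingale while $Z_k>\bar h$, with drift bounded away from zero on bounded sets. In particular, $Z_k$ almost surely leaves every bounded subinterval of $(\bar h,\infty)$.

Start in $\mathcal C':=S\cap\{2\bar h\le H\le3\bar h\}$, and let $r>3\bar h$. Since $Z_{k+1}\le3Z_k/2$, optional stopping shows that $Z_k$ leaves $(\bar h,r)$ at a level $h^*\in[r,3r/2]$ with probability at least
$$\frac{F(2\bar h)-F(\bar h)}{F(3r/2)}\ge cr^{-a-1}.$$

From there, continue until $Z_k$ leaves $(r/2,2r)$. By (11) with $g(h)=1$ and $g(h)=h$, the drift of $(Z_k-h^*)^2$ is at most $CrT_k$. At the exit this square is at least $r^2/4$. Hence the sum of the $T_k$ over these blocks has mean at least $cr$.

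By Proposition 10(b), each of these blocks is, with conditional probability at least $1/2$, regular and spends $T_k/6$ steps in $\{|x|>cr\}$. All such visits precede the first entrance into $\{H\le\bar h/2\}$. From that set, $\mathcal C'$ is reached in one step with positive probability. Proposition 1(b), applied to $\{H\le\bar h/2\}$, now gives
$$\nu(|x|>cr)\ge c'r^{-a}\qquad\text{for all }r>3\bar h.$$
For $a=0$ this is impossible, which proves (iii). For $a>0$ it is the lower bound in (iv).

*Divergence in (v).* Let $p>0$ and $p\ge\alpha^+$. If $\nu$ exists, the last display gives $\int|x|^p\,d\nu=\infty$, and convergence in total variation implies $\mathsf E_x|x_t|^p\to\infty$. Otherwise $|x_t|\to\infty$ in probability, with the same consequence. ∎

*Proof of Corollary 3.* For $M>0$, apply Theorem 2 and (3). Let $M<0$. Start from $s_0=v_0=\ell$, $z_0=0$, and apply $u_t\equiv-U$. By (9) and the law of large numbers, almost surely
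$$Kx_t=\ell(1+t)+\tfrac12|M|Ut^2+o(t^2),$$
with an error that does not depend on $\ell$. For large $\ell$, therefore, $Kx_t>\sup|r_N|$ for all $t$ with positive probability. On this event the path is the closed-loop path, by Lemma 9, and it never enters $\{Kx<0\}$. Proposition 1(a) gives transience. ∎

## Appendix B

This appendix proves Theorem 6.

*Proof of Theorem 6(i).* If $\alpha_N^+\le2$, then $\mathsf E_x|x_t|^2\to\infty$ by Theorem 2(v), and $Q\succ0$ gives $J_N=\infty$. If $\alpha_N^->2$, a moment of order greater than two is bounded. The stage costs are then uniformly integrable, and Proposition 1(b) gives the formula. ∎

From now on the hypotheses of part (ii) hold, and **constants do not depend on $N$**. Put $b:=A_1B$. After rescaling the input and the cost, we may assume that $U=1$ and $b^\top Qb=1$.

Write $x=qb+p\,\Pi B+z$, with $q,p\in\mathbb R$ and $z=(I-\Pi)x$. Then
$$q_{t+1}=q_t+p_t+\xi_t,\qquad p_{t+1}=p_t+u_t+\omega_t,$$
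where $\xi_t$ and $\omega_t$ are linear in $w_t$, and $\mathsf E\omega_t^2=\sigma^2$. Put $[x]:=\max\{|q|^{1/2},|p|,|z|\}$.

Let $V_N$ be the optimal value of (2), with $V_0(x)=x^\top Q_Fx$. Each $V_N$ is convex, nonnegative and of at most quadratic growth. Since $Q_F\preceq Q$, we have $V_0\le V_1$, and hence $V_N\le V_{N+1}$. Put $\tilde V_N:=V_N-V_N(0)$.

**Lemma 11.** *For all $N$ and $x$, $\ -C|x|\le\tilde V_N(x)\le C(1+[x])^5$.*

*Proof.* Fix a large $\rho_0$, and let $\Lambda:=\sup_x\tilde V_N(x)/\max\{\rho_0,[x]\}^5$. This is finite and nonnegative. Given $x$, put $\rho:=\max\{\rho_0,[x]\}$.

The noise-free pair $(q,p)$ can be steered to zero in $n=5\lceil\rho\rceil$ steps: brake for $\lceil\rho\rceil$ steps, then apply two opposite constant actions for $2\lceil\rho\rceil$ steps each. Using these actions in (1) gives
$$V_N(x)\le V_{N+n}(x)\le C\rho^5+\mathsf EV_N(x_n).$$

The norm $\|x\|_\rho:=\max\{|q|/\rho^2,|p|/\rho,|z|/\rho\}$ has unit ball $\{[x]\le\rho\}$. Convexity inside this ball, and the definition of $\Lambda$ outside it, give
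$$\tilde V_N(x')\le\Lambda\rho^5\big(\|x'\|_\rho+\|x'\|_\rho^5\big)\qquad\text{for all }x'.$$
In $L^5$, the variables $q_n,p_n,z_n$ are $O(\rho^{3/2})$, $O(\rho^{1/2})$ and $O(1)$. Thus $\mathsf E\tilde V_N(x_n)\le\Lambda\rho^5/2$ if $\rho_0$ is large. It follows that $\Lambda\le C+\Lambda/2$, which is the upper bound. The upper bound controls the subgradients of $\tilde V_N$ at $0$, and this gives the lower bound. ∎

The scaling limit of (2) is Fuller's problem. For $\ell\in(0,\infty]$ define
$$\mathcal V_\ell(q,p):=\min\Big\{\int_0^\ell f^2:\ f(0)=q,\ f'(0)=p,\ f'\text{ is 1-Lipschitz}\Big\}.$$
This function is finite and convex, hence locally Lipschitz. By the Arzelà–Ascoli theorem the minimum is attained, and $\mathcal V_{\ell'}\uparrow\mathcal V_\ell$ as $\ell'\uparrow\ell$.

**Lemma 12.** *Along a sequence, let $\rho\to\infty$, $N/\rho\to\ell\in(0,\infty]$, $(q/\rho^2,p/\rho)\to(\bar q,\bar p)$ and $z=O(\rho)$. Then $\rho^{-5}\tilde V_N(x)\to\mathcal V_\ell(\bar q,\bar p)$.*

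*Proof.* Under any policy,
$$\mathsf Eq_t=q+tp+\sum_{j<t}(t-1-j)\,\mathsf Eu_j.$$
Let $f$ start from $(\bar q,\bar p)$, with $f''$ bounded by $1$ and having average $\mathsf Eu_j$ on $[j/\rho,(j+1)/\rho]$. Then $\rho^{-2}\mathsf Ex_t=f(t/\rho)\,b+o(1)$, uniformly for $t=O(\rho)$.

For the lower bound, fix $\ell'<\ell$ and put $n:=\lfloor\ell'\rho\rfloor$. Along the optimal path, Jensen's inequality and Lemma 11 give
$$V_N(x)\ge\rho^5\big(\mathcal V_{\ell'}(\bar q,\bar p)-o(1)\big)+V_{N-n}(0)-O(\rho^2).$$
Applying zero actions for $n$ steps from the origin gives $V_N(0)\le V_{N-n}(0)+O(\rho^4)$, again by Lemma 11. Subtract, and let $\ell'\uparrow\ell$.

For the upper bound, take an optimal $f$ and use the averages of $f''$ as open-loop actions. If $\ell<\infty$, extend $f''$ by zero. Then $V_N(x)\le\rho^5(\mathcal V_\ell(\bar q,\bar p)+o(1))$, and $V_N(0)\ge0$.

If $\ell=\infty$, use these actions for $n=\lfloor\ell'\rho\rfloor$ steps. From $V_N\le V_{N+n}$ and Lemma 11,
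$$\limsup\rho^{-5}\tilde V_N(x)\le\mathcal V_\infty(\bar q,\bar p)+C\max\{|f(\ell')|^{1/2},|f'(\ell')|\}^5.$$
The last term vanishes as $\ell'\to\infty$, because $f\in L^2$ and $f''$ is bounded. ∎

**Lemma 13.** *Let $\ell\in(0,\infty]$, and let $q,p\ge0$ be not both zero. There is $\lambda>0$ with $\mathcal V_\ell(q,p-\lambda)<\mathcal V_\ell(q,p)$.*

*Proof.* Let $f$ be optimal from $(q,p)$. Suppose first that $p>0$. Let $t_*$ be the first zero of $f'$, or $\ell$ if there is none. Consider the path equal to $q$ up to $t_*$ and to $qf/f(t_*)$ afterwards. It is admissible from $(q,0)$. Its modulus is at most $|f|$, and strictly smaller on $(0,t_*)$. Thus $\mathcal V_\ell(q,0)<\mathcal V_\ell(q,p)$.

Now let $p=0<q$. If $\ell<\infty$, the slowed path $f((1-\varepsilon)t)$ is admissible. Differentiating its cost at $\varepsilon=0$ gives $\ell f(\ell)^2\le\mathcal V_\ell(q,0)$. The constant path is not optimal, so $f(\ell)^2<q^2$. Extend $f$ linearly beyond $\ell$. If $\ell=\infty$, set $f(\ell):=0$.

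In either case the shifted path $f(\cdot+\varepsilon)$ costs
$$\mathcal V_\ell(q,0)-\varepsilon\big(q^2-f(\ell)^2\big)+o(\varepsilon).$$
Since $f(\varepsilon)=q+O(\varepsilon^2)$, local Lipschitz continuity gives $\mathcal V_\ell(q,f'(\varepsilon))<\mathcal V_\ell(q,0)$ for small $\varepsilon$. By the first case, $f'(\varepsilon)<0$. ∎

In the next two lemmas, $\rho:=\max\{|q|^{1/2},|p|\}$.

**Lemma 14.** *For each $\vartheta>0$ there are $\kappa>0$, $N_0$ and $\rho_0$ such that, for all $N\ge N_0$, we have $\pi_N(x)=-1$ and $\pi_N(-x)=1$ whenever*
$$\rho\ge\max\{\rho_0,|z|\},\qquad q+\vartheta p\ge0,\qquad p\ge-\kappa\rho.$$

*Proof.* The second assertion is the first one for the noise $-w_t$. Suppose that the first fails. Then there is a sequence with $N\to\infty$, $\rho\to\infty$, $|z|\le\rho$, $q+\vartheta p\ge0$, $\liminf p/\rho\ge0$ and $u:=\pi_N(x)>-1$. Along a subsequence, $N/\rho\to\ell\in[0,\infty]$ and $(q/\rho^2,p/\rho)\to(\bar q,\bar p)$. Here $\bar q,\bar p\ge0$ and $\max\{\bar q,\bar p\}=1$.

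Suppose that $\ell>0$. The function
$$\phi(u'):=Ru'^2+\mathsf E\tilde V_{N-1}(Ax+Bu'+w_0)$$
is convex on $\mathbb R$, and $u$ minimizes it on $[-1,1]$. As $u>-1$, we have $\phi(u')\ge\phi(u)$ for every $u'\le-1$. Take $\lambda$ from Lemma 13. Lemma 12 and dominated convergence, justified by Lemma 11, give
$$\rho^{-5}\big(\phi(u-\lambda\rho)-\phi(u)\big)\to\mathcal V_\ell(\bar q,\bar p-\lambda)-\mathcal V_\ell(\bar q,\bar p)<0.$$
This is a contradiction.

Suppose that $\ell=0$. From $A^tB=tb+O(1)$ we get
$$K_Nx=\big(\tfrac12N^2+O(N)\big)(q+\vartheta p)+\big(\tfrac13N^3+O(N^2)\big)p+O(\rho).$$
This is at least $cN^3\rho$ if $\bar p>0$, and at least $cN^2\rho^2$ if $\bar p=0$. In both cases $K_Nx/N^4\to\infty$. Lemma 9 gives $u=-1$, again a contradiction. ∎

Let $\mathcal K_N$ denote the transition kernel under $\pi_N$.

**Lemma 15.** *For each integer $k\ge2$ there are $N_0$ and a measurable function $\mathcal W\ge1$, with $c|x|^k\le\mathcal W(x)\le C(1+|x|)^{2k}$, such that*
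$$\mathcal K_N\mathcal W\le\mathcal W-c\,\mathcal W^{1-1/k}+C\qquad\text{for all }N\ge N_0.\tag{23}$$

*Proof.* Apply Lemma 14 with $\vartheta:=5+2k\sigma^2$. Put $s:=q+\vartheta p$, with the convention $\operatorname{sgn}0=1$, and define
$$W:=1+|s|+\tfrac12(p-2\operatorname{sgn}s)^2,\qquad\mathcal W:=W^k+|z|_*^{2k}.$$
The growth bounds on $\mathcal W$ are immediate, and $W\asymp\rho^2$ for large $\rho$. A superscript $+$ will denote the value after one step.

First let $\rho$ be large and $|z|\le\rho$. We treat $s\ge0$; the other sign is symmetric. Suppose that $|w_0|\le\sqrt\rho$, so that $s^+=s+p+O(\sqrt\rho)$. We claim that
$$W^+\le1+s^++\tfrac12(p^+-2)^2.$$
If $s^+\ge0$, this is an equality. If $s^+<0$, then $q=O(\rho)$, and hence $p=-\rho$. The left side minus the right side is then $2|s^+|+4p^+\le-2\rho+O(\sqrt\rho)<0$. This proves the claim.

Expanding the right side, with $u=\pi_N(x)$, gives $W^+\le W+(p+\vartheta-2)(1+u)+Y$, where
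$$Y:=2-\vartheta+\xi_0+(p+\vartheta-2)\omega_0+\tfrac12(u+\omega_0)^2.$$
By Lemma 14, either $u=-1$ or $p<-\kappa\rho$. In both cases $W^+\le W+Y$. For large $\rho$,
$$\mathsf EY\le3-\vartheta+\sigma^2/2,\qquad\mathsf EY^2\le3\sigma^2W,\qquad\mathsf E|Y|^j=O(\rho^j).$$
The event $|w_0|>\sqrt\rho$ contributes $O(1)$ to the means of $(W^+)^k$ and $|W+Y|^k$. The binomial theorem now gives
$$\mathsf E(W^+)^k\le W^k+kW^{k-1}\Big(3-\vartheta+\tfrac12\sigma^2+\tfrac32(k-1)\sigma^2+O(1/\rho)\Big)\le W^k-W^{k-1}.$$

At all other states, $\rho\le C+|z|$ and $|W^+-W|\le C(1+\rho)(1+|w_0|^2)$. Consequently, at every state,
$$\mathsf E(W^+)^k\le W^k-W^{k-1}+C(1+|z|)^{2k-1}.$$
Adding $\mathsf E|z^+|_*^{2k}\le(1-c)|z|_*^{2k}+C$ proves (23). ∎

*Proof of Theorem 6(ii).* Put $\Delta_N:=V_N-V_{N-1}$. The dynamic programming equation reads $V_N=c(\cdot,\pi_N)+\mathcal K_NV_{N-1}$. Using $\pi_N$ at horizon $N+1$, and $\pi_{N+1}$ at horizon $N$, gives
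$$\mathcal K_{N+1}\Delta_N\le\Delta_{N+1}\le\mathcal K_N\Delta_N.\tag{24}$$

Fix $k\ge4$, and take $\mathcal W$ and $N_0$ from Lemma 15. Let $n:=N-N_0\ge1$. Run a process $X_j$ from $x$ with the kernels $\mathcal K_{N-1},\dots,\mathcal K_{N_0}$, and a process $X_j'$ from $x'$ with the kernels $\mathcal K_N,\dots,\mathcal K_{N_0+1}$. Couple each step maximally until they meet.

For a constant $L\ge1$, put $Z_j:=L+\mathcal W(X_j)+\mathcal W(X_j')$ before the meeting time, and $Z_j:=0$ from then on. Iterate (24), noting that a pair that has met contributes zero. Since $|\Delta_{N_0}|\le C\mathcal W^{2/k}$, we obtain
$$\Delta_N(x)-\Delta_N(x')\le C\,\mathsf EZ_n^{2/k}.\tag{25}$$

Outside a fixed bounded set of pairs, (23) makes the drift of $\mathcal W(X_j)+\mathcal W(X_j')$ at most $-c(\mathcal W(X_j)+\mathcal W(X_j'))^{1-1/k}$. Inside that set the drift is bounded above. There the meeting probability is bounded below, uniformly in the actions, by (A2). Hence, for $L$ large enough, there is $c_1>0$ such that
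$$\mathsf E[Z_{j+1}\mid\text{past}]\le Z_j-c_1Z_j^{1-1/k}.$$

For $a\ge0$ the function $\zeta\mapsto(\zeta^{1/k}+a)^k$ is concave and increasing. Also $(\zeta-c_1\zeta^{1-1/k})^{1/k}\le\zeta^{1/k}-c_1/k$ whenever $\zeta>0$ and the left side is defined. By Jensen's inequality,
$$\big(Z_j^{1/k}+c_1j/k\big)^k\,\mathbf 1\{Z_j>0\}$$
is therefore a supermartingale. It follows that $\mathsf EZ_n^{2/k}\le Cn^{2-k}Z_0$. Applying (25) to the pairs $(x,0)$ and $(0,x)$ gives
$$|\Delta_N(x)-\Delta_N(0)|\le CN^{2-k}\,\mathcal W(x),\qquad N\ge2N_0.\tag{26}$$

By (24) at the origin and (26), $|\Delta_{N+1}(0)-\Delta_N(0)|\le CN^{2-k}$. Hence there is a finite number $J$ with
$$\Delta_N(0)=J+O(N^{3-k}).$$
By (26), $\Delta_N(x)\to J$ for every $x$, and so $V_N(x)/N\to J$. Since $Q_F\preceq Q$, every policy satisfies $\mathsf E_x\sum_{t=0}^nc(x_t,u_t)\ge V_n(x)$. Therefore $J^\star(x)\ge J$.

For large $N$ we have $M_N>0$ and $\alpha_N>2$. Part (i), the dynamic programming equation and the invariance of $\nu_N$ then give $J_N=\nu_N(\Delta_N)$. Apply (23) with $2k+1$ in place of $k$, and average over time. This bounds $\int|x|^{2k}\,d\nu_N$, and hence $\nu_N(\mathcal W)$, uniformly for large $N$. Integrating (26) against $\nu_N$ yields
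$$J\le J^\star(x)\le J_N\le J+CN^{3-k}.$$
Thus $J^\star\equiv J$. Since $k\ge4$ was arbitrary, the theorem follows. ∎
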